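# Exact Local Risk for Analytic Densities with Nonnegative Real Part under Random Censorship

Claude

*Autonomous unpublished manuscript*

For a density analytic in a strip, the local minimax risk of estimation at a point from censored data is known to behave like $\sigma^2(f)\log n/n$. We determine how far this can be reduced when the density has nonnegative real part in the strip, that is, when it is a hyperbolic secant mixture. The censoring distribution is assumed continuous at the point, with a tail that is not too light. The factor $\log n$ is then replaced by the value $L_n(\mu)$ of an extremal problem for the mixing distribution $\mu$. One Kaplan–Meier integral attains this value, up to a term $O(\log\log n)$, without knowledge of $\mu$. A lower bound on shrinking neighbourhoods matches it, constant included, whenever $L_n(\mu)/\log\log n\to\infty$. For a positive mixing density on a finite union of intervals the gain is given by a harmonic measure. Discrete mixtures produce every rate $(\log n)^b/n$, $0<b<1$.

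*Keywords:* adaptive confidence interval, Blaschke product, harmonic measure, Kaplan–Meier estimator, local minimax risk, mixture.

## 1 Introduction

Lifetimes $X_1,\dots,X_n$ are drawn independently from a distribution $F$ with density $f$. They are censored by an independent sample $Y_1,\dots,Y_n$ from an unknown distribution $G$. From the data $Z_i=\min(X_i,Y_i)$ and $\Delta_i=I\{X_i\le Y_i\}$ we wish to recover $f(x)$.

For densities analytic in the strip $|\operatorname{Im}z|<\delta$, Belitser (1998) found the local minimax quadratic risk to be asymptotically
$$\sigma^2(f)\frac{\log n}{n},\qquad \sigma^2(f)=\frac{f(x)}{2\pi\delta(1-G(x))}.\tag{1}$$
The uncensored case is due to Golubev and Levit (1996). Belitser interprets (1) as the difficulty of the problem at $f$. In describing his class, he also recalls the representation
$$f(y)=\int\frac{d\mu(u)}{2\delta\cosh(\pi(y-u)/2\delta)},\tag{2}$$
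where the signed measure $\mu$ is the boundary value of $\operatorname{Re}f$. We ask what becomes of (1) when $\mu$ is nonnegative.

Adaptation at a point usually has a price. An unknown strip width costs a growing factor in the risk (Lepski and Levit (1998)), and confidence intervals with uniform coverage cannot in general adapt to smoothness (Low (1997)). Under monotonicity or convexity, procedures optimal at each individual function exist, but the optimality is up to constant factors (Cai, Low and Xia (2013), Cai and Low (2015)).

For mixtures, adaptation of the maximum likelihood estimator to the mixing distribution is studied by Zhang and Volgushev (2026), by Han, Shen and Wu (2026) and in arXiv:2612.29396. After a change of variable, (2) with $\mu\ge0$ is the Poisson kernel mixture that Berg and Song (2023) use for autocovariance sequences. Ignatiadis and Wager (2022) obtain confidence intervals in mixture models by bounding the bias over a pilot neighbourhood, an idea related to ours. To our knowledge, no earlier work gives the exact pointwise risk as a function of the mixing distribution, even without censoring.

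The mechanism is as follows. In Belitser's kernel we let the frequency of the sine vary with position, following the phase of a squared Blaschke product $Q$ with real zeros. The bias becomes the integral of $Q$ against $\mu$, with a positive weight. This is as hard to estimate as $f(x)$, because the weight has poles on the boundary of the strip. If $\mu\ge0$, however, the bias is dominated by a similar integral without the poles, and that is a smooth functional of $F$. The data can therefore certify that a kernel has negligible bias, and we take the certified kernel of least variance.

The main part of the paper is a lower bound showing that nothing better is possible. It imposes no regularity on $\mu$ beyond $L_n(\mu)/\log\log n\to\infty$. The obstacle is that the least favourable perturbations have to preserve positivity. We obtain them by duality and a factorization in the Hardy space.

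## 2 Definitions and main results

An affine change of the time scale reduces the problem to $x=0$ and $\delta=\pi/2$, which we assume from now on. Let $\Sigma=\{|\operatorname{Im}z|<\pi/2\}$. Write $\bar F=1-F$, $\bar G(y)=\mathbf P\{Y_1\ge y\}$ and $\bar H=\bar F\bar G$.

**Definition.** Let $s(y)=1/(\pi\cosh y)$ and $f_\mu=s*\mu$. Denote by $\mathcal M$ the set of all probability measures on $\mathbb R$, and put
$$\mathcal M_c=\{\mu\in\mathcal M: f_\mu(0)\ge c\},\qquad \sigma^2(\mu)=\frac{f_\mu(0)}{\pi^2\bar G(0)}.$$
For $V\subseteq\mathcal M$ let
$$\mathcal R_n(V)=\inf_{\tilde f_n}\sup_{\nu\in V}\mathbf E_\nu(\tilde f_n-f_\nu(0))^2,$$
with the infimum over all estimators.

*Remark 1.* By the Herglotz representation, the $f_\mu$, $\mu\in\mathcal M$, are exactly the densities that extend analytically to $\Sigma$ with nonnegative real part. They include the standard logistic density, the Cauchy densities of scale at least $\pi/2$, and their location mixtures, but not the normal densities. If $\mu$ has a square integrable density, then $f_\mu$ satisfies Belitser's Fourier condition.

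Our assumption on the censoring is

**(G)** $G$ is continuous at $0$, $\bar G>0$ everywhere, and $\log\bar G(y)=o(e^{y/2})$ as $y\to+\infty$.

The tail requirement follows from Belitser's, which gives $\log\bar G(y)=O(y^{2m})$ for some $m$. The uncensored case $\bar G\equiv1$ is allowed.

**Definition.** A *node sequence* is a finite or infinite real sequence $A=(a_j)$ with
$$\ell(A)=2\pi\sum_j\operatorname{sech}a_j<\infty.$$
Put $Q_A(z)=\prod_j\tanh^2((z-a_j)/2)$ and
$$L_n(\mu)=\inf\Big\{\ell(A):\ \int Q_A\,d\mu\le n^{-1/2}\Big\}.\tag{3}$$

Extremal problems of this type for Blaschke products, with the degree in place of $\ell$, appear in Fisher and Micchelli (1980).

The function $Q_A$ is analytic for $|\operatorname{Im}z|<\pi$, bounded by one in $\Sigma$, and nonnegative on $\mathbb R$. Joining two sequences multiplies the $Q$'s and adds the $\ell$'s. The number
$$\tanh\frac{y+i\pi/2}{2}=\tanh y+i\operatorname{sech}y\tag{4}$$
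has modulus one, and its argument has derivative $-\operatorname{sech}y$. Hence
$$Q_A(y+i\pi/2)=Q_A(i\pi/2)e^{-i\vartheta_A(y)},\qquad \vartheta_A(y)=2\sum_j\int_0^y\operatorname{sech}(v-a_j)\,dv.\tag{5}$$
Call $A$ *balanced* if $Q_A(i\pi/2)=1$. By (4), any other sequence becomes balanced on adding one uniquely determined node.

For $t\ge3$ let $\Gamma_t$ be the lattice $d^{-1}\mathbb Z$, where $d$ is the least positive integer with $\prod_{j\ge1}\tanh^4(j/2d)\le1/t$. Put
$$\chi(z)=\exp\{2^{-1/2}-\cosh(z/2)\},\qquad r(y)=\exp\{2^{-1/2}(1-\cosh(y/2))\}.$$
Our kernels are
$$\phi_A(y)=r(y)\,\frac{\sin\big(\vartheta_A(y)+2^{-1/2}\sinh(y/2)\big)}{\pi\sinh y}.$$

Let $\tilde F^{(1)}$ be the Kaplan–Meier estimator based on the first $\lceil n/\log n\rceil$ observations, and $\tilde F^{(2)}$ the one based on the rest. Put $T_n=2\log(6\log n)$ and $t_n=n^{-1/2}\log^3n$. Let $\mathcal A_n$ be the set of finite rational node sequences with $\ell(A)\le2\log n$, in a fixed enumeration. The estimator is built in three steps.

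1. For $A\in\mathcal A_n$ compute
$$\hat\beta(A)=\int_{(-\infty,T_n]}\operatorname{Re}(\chi Q_A)(y+i\pi/2)\,d\tilde F^{(1)}(y).$$
2. Among the $A\in\mathcal A_n$ with $\hat\beta(A)\le t_n$, let $A^\circ$ be the first for which $\ell(A)$ is within one of its infimum over these $A$. If there is no such sequence, let $A^\circ=\Gamma_{\sqrt n}$.
3. Join $A^\circ$ with $\Gamma_{\log^3n}$, balance the result, and call it $\hat A$. Set
$$\hat f_n=\int_{(-\infty,T_n]}\phi_{\hat A}\,d\tilde F^{(2)},\qquad \hat L_n=\ell(\hat A).$$

Below, $C$ denotes positive constants that may depend on $c$ and $G$ and may change from line to line. The sample size is always taken sufficiently large.

**Theorem 1.** *Assume (G) and let $c>0$. The following hold uniformly in $\mu\in\mathcal M_c$:*

*(i) $\hat L_n\le L_n(\mu)+C\log\log n$ with probability tending to one;*

*(ii) $n\,\mathbf E_\mu(\hat f_n-f_\mu(0))^2\le(1+o(1))\,\sigma^2(\mu)\,\big(L_n(\mu)+C\log\log n\big)$;*

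*(iii) $(n/\hat L_n)^{1/2}(\hat f_n-f_\mu(0))/\sigma(\mu)$ converges in law to $\mathcal N(0,1)$.*

For the lower bound, let $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. Fix any sequence $b_n\to\infty$ with $b_n\le\log n$, and put
$$V_n(\mu)=\{\nu\in\mathcal M:\ d_H(f_\nu,f_\mu)\le b_n/\sqrt n\}.$$

**Theorem 2.** *Let $G$ be continuous at $0$ with $\bar G(0)>0$, and let $\mu\in\mathcal M$ satisfy $L_n(\mu)/\log\log n\to\infty$. Let $\Lambda\ge0$ be even, lower semicontinuous and nondecreasing on $[0,\infty)$. Then for all estimators $\tilde f_n$, including those that use $G$ and $\mu$,*
$$\liminf_{n\to\infty}\sup_{\nu\in V_n(\mu)}\mathbf E_\nu\Lambda\Big(\sqrt{\frac n{L_n(\mu)}}\;\frac{\tilde f_n-f_\nu(0)}{\sigma(\mu)}\Big)\ge\mathbf E\Lambda(\xi),\qquad \xi\sim\mathcal N(0,1).$$

It remains to evaluate $L_n$. Let $E$ be a nonempty, locally finite union of nondegenerate closed intervals. Let $\omega_E(z)$ be the harmonic measure of $E$ in $\Sigma\setminus E$, that is, the probability that Brownian motion from $z$ hits $E$ before leaving $\Sigma$. With $\partial$ denoting the inner normal derivative at $i\pi/2$, put
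$$\gamma_E=\frac\pi2\,\partial\omega_E.$$

**Theorem 3.** *(i) For all $\mu\in\mathcal M$, $L_n(\mu)\le\log n+C\log\log n$, with an absolute constant $C$.*

*(ii) Suppose that $\mu$ has support $E$ as above, and that its absolutely continuous part has a positive density almost everywhere on $E$. Then $L_n(\mu)/\log n\to\gamma_E$. Here $\gamma_{\mathbb R}=1$, and $0<\gamma_E<1$ if $E\ne\mathbb R$. For an interval,*
$$\gamma_{[b-a,\,b+a]}=\frac{\operatorname{agm}(\sinh a,\cosh a)}{\sqrt{\sinh^2a+\cosh^2b}},\tag{6}$$
*where agm is the arithmetic–geometric mean.*

*(iii) Let $0<b<1$, and let $\mu$ give the points $1/j$, $j\ge1$, masses proportional to $\exp(-j^{1/b})$. Then $L_n(\mu)\sim2\pi(\frac12\log n)^b$.*

**Corollary 1.** *Assume (G). If $L_n(\mu)/\log\log n\to\infty$, then*
$$\mathcal R_n(V_n(\mu))\sim\sigma^2(\mu)\frac{L_n(\mu)}n.$$
*If $V\subseteq\mathcal M_c$ is nonempty and open in $\mathcal M$ for the $\mathbf L_1$ distance between densities, then*
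$$\mathcal R_n(V)\sim\sup_{\mu\in V}\sigma^2(\mu)\frac{\log n}n.$$
*The estimator $\hat f_n$ attains both.*

*Remark 2.* Fixed neighbourhoods thus still yield (1), but they conceal the difficulty at an individual density. Let $\mu$ be uniform on an interval of length $\delta$. By (6), the risk (1) is multiplied by about $0.82$ when $x$ is the midpoint, by $0.41$ at distance $\delta$ from it, and by $0.09$ at distance $2\delta$.

*Remark 3.* The gain comes from the sign condition. The subfamily in Belitser's lower bound can be kept within Hellinger distance $b_n/\sqrt n$ of its centre. At an interior point of his class, shrinking the neighbourhoods therefore gains nothing.

*Remark 4.* The gain is also available for inference. Let $\tilde F_n$ be the Kaplan–Meier estimator from the whole sample, and put
$$\hat\sigma^2=\frac{|\hat f_n|\,(1-\tilde F_n(0))}{\pi^2n^{-1}\#\{i:Z_i\ge0\}}.$$
Under (G) this is uniformly consistent on $\mathcal M_c$, by Theorem 1 and Lemma 1 below. So the interval $\hat f_n\pm z_{\alpha/2}\hat\sigma(\hat L_n/n)^{1/2}$ has asymptotic coverage $1-\alpha$ uniformly on $\mathcal M_c$. For $\mu$ as in Theorem 2, no interval with this coverage is shorter by a fixed factor throughout $V_n(\mu)$. To see this, apply Theorem 2 to the midpoint with $\Lambda(t)=I\{|t|>z\}$.

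*Remark 5.* For finite mixtures $L_n(\mu)$ is bounded, and Theorem 1 gives the risk $O(\log\log n/n)$. We make no optimality claim when $L_n(\mu)=O(\log\log n)$.

## 3 Preliminaries: Kaplan–Meier integrals

In this section (G) holds, $\mu\in\mathcal M_c$ and $f=f_\mu$. Since $|s'|\le s$,
$$|f'|\le f\le1/\pi,\qquad f(y)\ge ce^{-|y|},\qquad \bar F(y)\ge ce^{-\max(y,0)}.\tag{7}$$
Consequently, uniformly in $\mu$,
$$\sup_y\frac{e^{2|y|}r(y)}{\bar H(y)}\le C,\qquad \bar H(T_n)=n^{-o(1)},\qquad r(T_n)\le3n^{-2}.\tag{8}$$

Consider a sample of size $k$ with Kaplan–Meier estimator $\tilde F$. Let $K(y)=\#\{i:Z_i\ge y\}$ and $J=I\{K>0\}$, with $0/0=0$. Put
$$M_i(y)=\Delta_iI\{Z_i\le y\}-\int_{-\infty}^yI\{Z_i\ge u\}\frac{dF(u)}{\bar F(u)},\qquad M=\sum_iM_i.$$
We use two facts from Gill (1980). First, $M$ is a square integrable martingale with $d\langle M\rangle=K\,dF/\bar F$. Second, whenever $J(y)=1$,
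$$\tilde F(y)-F(y)=\bar F(y)\int_{-\infty}^y\frac{\zeta J}{K}\,dM,\qquad \zeta(u)=\frac{1-\tilde F(u-)}{\bar F(u)}.\tag{9}$$

**Lemma 1.** *For all $y$, $\mathbf E(\tilde F(y)-F(y))^2\le2/(k\bar H(y))$.*

*Proof.* The variable $K(u)$ is binomial, so $\mathbf E(J/K)\le2\mathbf E(K+1)^{-1}\le2/(k\bar H(u))$. Since $\zeta\le1/\bar F$, the second moment of the right side of (9) is at most
$$\frac{2\bar F(y)^2}{k\bar H(y)}\int_{-\infty}^y\frac{dF}{\bar F^3}\le\frac1{k\bar H(y)}.$$
The event $J(y)=0$ has probability $(1-\bar H(y))^k\le1/(k\bar H(y))$. □

**Lemma 2.** *Let $n/2\le k\le n$, and let $g$ be bounded, measurable and zero on $(T_n,\infty)$. Put*
$$g^\circ(y)=g(y)-\frac1{\bar F(y)}\int_y^\infty g\,dF,\qquad \mathsf V(g)=\int\frac{(g^\circ)^2}{\bar G}\,dF.$$
*Then $\int g\,d(\tilde F-F)=k^{-1}\sum_i\xi_i+\rho$, where the $\xi_i$ are independent and identically distributed with mean zero and variance $\mathsf V(g)$. Uniformly in $g$ and $\mu$,*
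$$|\xi_i|\le n^{o(1)}\|g\|_\infty,\qquad \mathbf E\rho^2\le o(1)\,\mathsf V(g)/n+n^{-2}\|g\|_\infty^2.$$

*Proof.* Take $\xi_i=\int(g^\circ/\bar G)\,dM_i$. Its mean and variance are as stated, and the bound on $|\xi_i|$ follows from (8).

If $J(T_n)=1$, then (9) and Fubini's theorem give
$$\int g\,d(\tilde F-F)=\int g^\circ\bar F\,\frac{\zeta J}K\,dM.\tag{10}$$
Both sides are always bounded by $C\|g\|_\infty\log n$, and $\mathbf P\{J(T_n)=0\}\le e^{-k\bar H(T_n)}$. Their difference therefore has second moment $o(n^{-2})\|g\|_\infty^2$.

Put $p=K/(k\bar H)$. The right side of (10) differs from $k^{-1}\sum\xi_i$ by a martingale integral with second moment
$$\frac1k\int\frac{(g^\circ)^2}{\bar G}\;\mathbf E\frac{J(\zeta-p)^2}p\;dF.$$
If $p\ge1/2$, then $(\zeta-p)^2/p\le4(\zeta-1)^2+4(p-1)^2$. If $0<p<1/2$, the ratio is at most $k/\bar F^2$. By Lemma 1 and Chernoff's inequality, the inner expectation is at most
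$$\frac8{k\bar H\bar F^2}+\frac4{k\bar H}+\frac{k}{\bar F^2}e^{-k\bar H/8}.$$
By (8), this tends to zero uniformly on $(-\infty,T_n]$. □

## 4 Auxiliary results

**Lemma 3.** *(i) We have $Q_{\Gamma_t}\le1/t$ on $\mathbb R$ and $\ell(\Gamma_t)\le2\log t+C\log\log t$. Also $\ell(\Gamma_t)\to\infty$ as $t\to\infty$.*

*(ii) For $R\ge1$ there is a node sequence $\Gamma'$ with $Q_{\Gamma'}(u)\le1/n$ for real $|u|\ge R$, and $\ell(\Gamma')\le Ce^{-R}\log n$.*

*The constants are absolute.*

*Proof.* (i) On either side of a real $u$, the $j$th point of $d^{-1}\mathbb Z$ lies within $j/d$ of $u$. This gives the bound on $Q$. Since $\int_0^\infty\log\coth(v/2)\,dv=\pi^2/4$,
$$4\sum_{j\ge1}\log\coth\frac j{2d}\ge4d\int_{1/d}^\infty\log\coth\frac v2\,dv\ge\pi^2d-C\log(2d).$$
Thus $\pi^2d\le\log t+C\log\log t$. Clearly $d\to\infty$ with $t$. Finally, $|\ell(\Gamma_t)-2\pi^2d|\le2\pi$.

(ii) Take the nodes $\pm(R+j/d)$, $j\ge0$, with $d=\lceil\log n\rceil$. At least $d$ of them lie within distance one of $u$, so $Q_{\Gamma'}(u)\le\tanh^{2d}(1/2)\le4^{-d}$. Summing a geometric series bounds $\ell$. □

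**Lemma 4.** *Let $\Psi$ be bounded and analytic in $\Sigma$, continuous on its closure, and real on $\mathbb R$. For every finite measure $\mu$,*
$$\int\Psi\,d\mu=\int\operatorname{Re}\Psi(y+i\pi/2)\,f_\mu(y)\,dy.\tag{11}$$
*If $A$ is balanced and $\mu\in\mathcal M$, then*
$$0\le f_\mu(0)-\int\phi_Af_\mu\,dy\le\beta(A),\qquad\text{where }\ \beta(A)=\int\chi Q_A\,d\mu.\tag{12}$$

*Proof.* For real $u$, Poisson's formula for the strip reads $\Psi(u)=\int s(y-u)\operatorname{Re}\Psi(y+i\pi/2)\,dy$. Integrating it gives (11).

We have $|\chi|\le1$ in $\Sigma$ and $\chi Q_A=1$ at $\pm i\pi/2$. So (11) applies to
$$\Psi(z)=\frac{1-\chi(z)Q_A(z)}{\pi\cosh z}.$$
By (5) and $\cosh(y+i\pi/2)=i\sinh y$, its real part at $y+i\pi/2$ is $\phi_A(y)$. The middle term of (12) therefore equals $\int s\chi Q_A\,d\mu$. Now use $0\le s\le1$ and $\mu\ge0$. □

**Lemma 5.** *Let $\lambda\ge2$, $\vartheta(0)=0$ and $\lambda e^{-|y|}\le\vartheta'(y)\le\lambda e^{|y|}$. Put $\psi(y)=\sin\vartheta(y)/\sinh y$. Then $|\psi|\le2\lambda$ and $\int|\psi|\le C\log\lambda$. As $\lambda\to\infty$,*
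$$\int\psi^2h\,dy=\pi\lambda\,(h(0)+o(1)),$$
*uniformly in $\vartheta$ and in $h$ from any uniformly bounded family that is equicontinuous at $0$.*

*Proof.* We have $|\vartheta(y)|\le\lambda(e^{|y|}-1)\le2\lambda|\sinh y|$. Hence $|\psi|\le\min(2\lambda,1/|\sinh y|)$, which gives both bounds. Along any sequence of admissible $\vartheta$ and $h$ with $\lambda\to\infty$, the function $\lambda^{-2}\psi^2(t/\lambda)$ tends to $t^{-2}\sin^2t$ and is dominated by $\min(4,t^{-2})$. Also $h(t/\lambda)-h(0)\to0$. Substitute $y=t/\lambda$ and use dominated convergence. □

The lemma applies to $\vartheta_A$ with $\lambda=\ell(A)/\pi$. It applies to the phase of $\phi_A$ with $\lambda=\ell(A)/\pi+8^{-1/2}$.

For the remaining two lemmas we map $\Sigma$ onto the unit disc by $\mathsf z=\tanh(z/2)$, keeping the names of functions and measures. A real point $u$ goes to $t=\tanh(u/2)$, and $\tanh((z-u)/2)$ becomes the Blaschke factor $(\mathsf z-t)/(1-t\mathsf z)$. By (4), $y+i\pi/2$ goes to $e^{i\varphi}$ with $\cos\varphi=\tanh y$, and $s(y)\,dy$ becomes $d\varphi/\pi$ on $(0,\pi)$.

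Let $\|\cdot\|$ be the norm of the real space $\mathbf L_2(s\,dy)$, and put $p_\nu=f_\nu/s$. The ratio $s(y-u)/s(y)$ is the Poisson kernel $(1-t^2)/(1-2t\cos\varphi+t^2)$. So for compactly supported $\nu$,
$$p_\nu=\nu(\mathbb R)+2\sum_{j\ge1}\cos j\varphi\int t^j\,d\nu.\tag{13}$$

The next lemma combines moment matching, familiar for mixtures from Ghosal and van der Vaart (2001), with a weighted Fekete choice of points. Put
$$R=\log\log n,\qquad m=\lceil2\log^2n\rceil,\qquad \epsilon=n^{-1/2}\log^8n,$$
and let $\mu_R$ be the restriction of $\mu$ to $[-R,R]$.

**Lemma 6.** *For every $\mu\in\mathcal M$ there are a positive measure $\mu^*=\sum_uw_u\delta_u$ with at most $m$ atoms, and a set $S$ of its atoms, such that*
$$\|p_{\mu^*}-p_{\mu_R}\|\le1/n,\qquad \ell(S)\ge L_n(\mu)-C\log\log n,$$
$$w_u\,Q_{S\setminus\{u\}}(u)\ge\epsilon\quad\text{for all }u\in S.\tag{14}$$

*Proof.* By Carathéodory's theorem, some positive measure $\mu^*$ on $[-R,R]$ with at most $m$ atoms gives $1,t,\dots,t^{m-1}$ the same integrals as $\mu_R$. On that interval $|t|\le1-1/\log n$. By (13), $|p_{\mu^*}-p_{\mu_R}|\le4n^{-2}\log n\le1/n$.

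Choose $S$ among the subsets of the atoms to maximize
$$\prod_{u\in S}\frac{w_u}\epsilon\prod_{u,v\in S,\ u<v}\tanh^2\frac{u-v}2.$$
Deleting a point does not increase the product, which is (14). Adding a point does not increase it either, so $w_uQ_S(u)\le\epsilon$ for every atom $u$. By (11), $\int Q_S\,d\mu_R\le m\epsilon+1/n$.

Join $S$ with $\Gamma'$ from Lemma 3(ii) and with $\Gamma_{\log^{11}n}$. The resulting sequence $A$ satisfies
$$\int Q_A\,d\mu\le\frac{m\epsilon+2/n}{\log^{11}n}\le n^{-1/2},\qquad \ell(A)\le\ell(S)+C\log\log n.$$
The bound on $\ell(S)$ now follows from (3). □

We next show that (14) allows perturbations of both signs, in a whole linear space of directions, with almost no loss of positivity. Let $H^2$ be the Hardy space of the disc, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$.

**Lemma 7.** *Let $\nu_0=\sum_{u\in S}w_u\delta_u$, where $1\le\#S\le m$ and (14) holds. Let $W\in H^2$ have real coefficients and be orthogonal to $Q_SH^2$. Suppose that $\|W\|_2\le\eta$, where $0<\eta\le\epsilon/m$. Then there is a finitely supported positive measure $\nu$ with*
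$$\big\|p_{\nu_0}+2\operatorname{Re}W-W(0)-p_\nu\big\|\le C\eta\sqrt{m\eta/\epsilon}.$$

*Proof.* Put $q=2\operatorname{Re}W-W(0)$. Let $\varrho$ be the distance from $p_{\nu_0}+q$ to the closed convex cone generated by the functions $p_{\delta_u}$, $u\in\mathbb R$. It suffices to bound $\varrho$, and we may assume $\varrho>0$.

Projection on the cone yields a unit vector in $\mathbf L_2(s\,dy)$ whose inner product is nonnegative with every $p_{\delta_u}$ and equals $-\varrho$ with $p_{\nu_0}+q$. Expand this vector as $\sum_{j\ge0}c_j\cos j\varphi$, and put $\Psi=\sum c_j\mathsf z^j$. Then $\|\Psi\|_2\le\sqrt2$. By (13),
$$\Psi\ge0\ \text{ on }(-1,1),\qquad \int\Psi\,d\nu_0+\langle\Psi,W\rangle=-\varrho.$$
It follows that
$$\int\Psi\,d\nu_0\le\sqrt2\,\eta,\qquad \varrho\le|\langle\Psi,W\rangle|.\tag{15}$$

We now factor $\Psi$. Write $U^*(\mathsf z)=\overline{U(\bar{\mathsf z})}$. The real zeros of $\Psi$ in the disc have even order, and the others come in conjugate pairs. Let $B_0$ be the Blaschke product formed from the zeros in the upper half of the disc and from the real zeros with half their orders.

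By F. Riesz's factorization theorem (Duren (1970), Chapter 2), $\Psi/(B_0B_0^*)$ belongs to $H^2$ and has no zeros. It is positive on $(-1,1)$. Let $U$ be $B_0$ times the square root that is positive there. Then $U\in H^4$ and $\Psi=UU^*$. Moreover $|U|^2=|\Psi|$ both on the circle and on $(-1,1)$. In particular $\|U\|_2^2\le\sqrt2$.

Let $B$ be the product of the Blaschke factors of the points of $S$, so that $B^2=Q_S$ and $B^*=B$. Let $B_u$ be the same product with the factor of $u$ omitted. The function
$$P=\sum_{u\in S}\frac{U(u)}{B_u(u)}\,B_u$$
agrees with $U$ on $S$. By (14), the Cauchy–Schwarz inequality and (15),
$$\|P\|_\infty\le\sum_{u\in S}|U(u)|\sqrt{w_u/\epsilon}\le\Big(\frac m\epsilon\int\Psi\,d\nu_0\Big)^{1/2}\le C\sqrt{m\eta/\epsilon}.$$

Since $U-P\in BH^4$, the product $(U-P)(U-P)^*$ lies in $Q_SH^2$ and is orthogonal to $W$. Therefore
$$|\langle\Psi,W\rangle|=|\langle PU^*+UP^*-PP^*,W\rangle|\le\eta\big(2\|U\|_2\|P\|_\infty+\|P\|_\infty^2\big).$$
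As $m\eta\le\epsilon$, this and (15) give the required bound on $\varrho$. □

## 5 Proofs of Theorems

**Upper bound: proof of Theorem 1.** We begin with the selection step. For $A\in\mathcal A_n$ put $g_A(y)=\operatorname{Re}(\chi Q_A)(y+i\pi/2)$. By (11), $\beta(A)=\int g_A\,dF$. By (5), $|g_A|\le r$ and $|g_A'|\le Ce^{|y|}r\log n$. Integration by parts gives
$$D_n:=\sup_{A\in\mathcal A_n}|\hat\beta(A)-\beta(A)|\le2r(T_n)+C\log n\int e^{|y|}r\,|\tilde F^{(1)}-F|\,dy.$$
Lemma 1, (8) and Minkowski's inequality yield $\mathbf ED_n^2\le Cn^{-1}\log^3n$. Hence
$$\mathbf P\{D_n>t_n/2\}\le C\log^{-3}n.$$

By Lemma 3, $L_n(\mu)\le\ell(\Gamma_{\sqrt n})\le\log n+C\log\log n$. Take a nearly optimal sequence in (3), truncate it, and move its nodes to nearby rationals. By dominated convergence we obtain $A\in\mathcal A_n$ with $\ell(A)\le L_n(\mu)+1$ and $\beta(A)\le2n^{-1/2}$.

If $D_n\le t_n/2$, this $A$ passes the test in Step 2, and so $\hat L_n\le L_n(\mu)+C\log\log n$. This proves (i). In every case,
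$$\ell(\Gamma_{\log^3n})\le\hat L_n\le3\log n,\tag{16}$$
and the left side tends to infinity. Combining the last three bounds,
$$\mathbf E\hat L_n\le L_n(\mu)+C\log\log n.\tag{17}$$

Next we bound the bias. In both cases of Step 2, $\beta(A^\circ)\le t_n+D_n$. Thus $\beta(\hat A)\le(t_n+D_n)/\log^3n$. Put $g=\phi_{\hat A}I_{(-\infty,T_n]}$. By (12) and (8),
$$\mathbf E\Big(\int g\,dF-f(0)\Big)^2\le C/n.\tag{18}$$

For the stochastic term, condition on the first subsample, so that $g$ is fixed. Lemma 5 with $h=r^2fI_{(-\infty,T_n]}/(\pi^2\bar G)$ gives
$$\int\frac{g^2}{\bar G}\,dF=\sigma^2(\mu)\hat L_n(1+o(1)).$$
It also gives $|\int_y^\infty g\,dF|\le Cr(\max(y,0))\log\hat L_n$. By (8), $\int(g-g^\circ)^2\,dF/\bar G\le C\log^2\hat L_n$. Hence
$$\mathsf V(g)=\sigma^2(\mu)\hat L_n(1+o(1)),$$
uniformly in $\mu$ and in the first subsample, by (16).

Apply Lemma 2, noting that $k\sim n$ and $\|g\|_\infty\le C\log n$. The conditional second moment of $\int g\,d(\tilde F^{(2)}-F)$ is $(1+o(1))\sigma^2(\mu)\hat L_n/n$. The summands $\xi_i$ are bounded by $n^{o(1)}$, so Lindeberg's theorem gives conditional asymptotic normality, again uniformly. By (16), the bias (18) is of smaller order. Together with (17), this proves (ii) and (iii). □

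**Lower bound: proof of Theorem 2.** Write $f=f_\mu$; then (7) holds with $c=f(0)$. Take $\mu^*$ and $S$ from Lemma 6, and put $\lambda=\ell(S)/\pi$. By assumption,
$$\ell(S)\ge(1-o(1))L_n(\mu).\tag{19}$$
Thus $\lambda\to\infty$. Also $\lambda\le2m$.

In the disc variable, define
$$W_\pm(\mathsf z)=\frac{1-\overline{Q_S(\pm i)}\,Q_S(\mathsf z)}{1\pm i\mathsf z},\qquad W=\frac{W_++W_-}2,\qquad q=2\operatorname{Re}W-W(0).$$
The functions $W_\pm$ are rational, with no poles in the closed disc. On the circle, $\overline{Q_S}W_\pm$ is the conjugate of $\mathsf z(Q_S(\mathsf z)-Q_S(\pm i))/(\mathsf z\mp i)$. Hence $W_\pm$ is orthogonal to $Q_SH^2$. Since $W_-=W_+^*$, the function $W$ has real coefficients, and $|W(0)|\le2$.

Write $Q_S(i)=e^{i\alpha}$ and $\vartheta=\vartheta_S(y)$. From (4) and (5),
$$2q(y)+2W(0)=2-\cos\vartheta-\cos(\vartheta-2\alpha)+\sin\vartheta\,\coth\frac y2-\sin(\vartheta-2\alpha)\tanh\frac y2.\tag{20}$$
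In particular, uniformly on $\mathbb R$,
$$q(y)=\frac{\sin\vartheta_S(y)}{\sinh y}+O(1).\tag{21}$$
By Lemma 5, $\|W\|_2^2\le\|q\|^2\le C\lambda$.

Put $v=qs/f-W(0)$. Then $\int v\,dF=0$. By (7), $s/f$ is bounded, so $|v|\le C\lambda$. Consider the densities $f_\theta=f(1+\theta v)$ for small $\theta$. The likelihood ratio of one observation $(Z,\Delta)$ is $1+\theta\dot l$, where
$$\dot l=\Delta v(Z)+(1-\Delta)\bar v(Z),\qquad \bar v(y)=\frac1{\bar F(y)}\int_y^\infty v\,dF.$$
Let $I_n=\mathbf E_\mu\dot l^{\,2}$. For a fixed $\tau\in\mathbb R$ take $\theta=\tau/\sqrt{nI_n}$. Constants may now depend on $\tau$.

The argument rests on two claims. The first is that this family is as hard as required.

**Proposition 1.** *Under $f$, the log-likelihood ratio of $f_\theta$ to $f$ for the whole sample is $\tau\xi_n-\tau^2/2+o_P(1)$, where $\xi_n$ does not depend on $\tau$ and converges in law to $\mathcal N(0,1)$. Moreover $d_H(f_\theta,f)\le Cn^{-1/2}$ and*
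$$f_\theta(0)-f(0)=(\tau+o(1))\,\sigma(\mu)\sqrt{\ell(S)/n}.$$

*Proof.* By (21) and Lemma 5, $\int|v|\,dF\le C\log\lambda$, and $v$ is bounded on $[1,\infty)$. Hence $|\bar v|\le C\log\lambda$ everywhere. Lemma 5 with $h=s^2\bar G/f$ now gives
$$I_n=\int v^2\bar G\,dF+O(\log^2\lambda)=\frac{\bar G(0)\lambda}{\pi f(0)}(1+o(1)).$$
Thus $|\theta\dot l|\le C\sqrt{\lambda/n}\to0$. The expansion follows from Taylor's formula and Lindeberg's theorem.

Further, $d_H^2(f_\theta,f)\le\theta^2\int v^2\,dF\le C/n$. Finally, $f_\theta(0)-f(0)=\theta(\lambda/\pi+O(1))$ by (21). Substituting the value of $I_n$ gives the last assertion. □

The densities $f_\theta$ need not be positive mixtures. The second claim is that they can be replaced by positive mixtures at no statistical cost.

**Proposition 2.** *There is $\mu_\tau\in\mathcal M$, depending on $n$, such that*
$$d_H(f_{\mu_\tau},f_\theta)=o(n^{-1/2}),\qquad f_{\mu_\tau}(0)-f_\theta(0)=o(n^{-1/2}).$$

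*Proof.* Let $\nu_0$ be the restriction of $\mu^*$ to $S$. Apply Lemma 7 to $2\theta W$, with $\eta=Cn^{-1/2}$. It gives $\nu\ge0$ with
$$\|p_{\nu_0}+2\theta q-p_\nu\|\le Cn^{-1/2}\log^{-3}n.$$
The measure
$$\mu'=\big[(1-\theta W(0))\mu-\tfrac12\mu_R\big]+\tfrac12(\mu^*-\nu_0)+\tfrac12\nu$$
is a sum of three positive measures. Put $e=f_{\mu'}-f_\theta$. Then
$$2e/s=(p_{\mu^*}-p_{\mu_R})+(p_\nu-p_{\nu_0}-2\theta q),$$
and therefore
$$\int e^2/s\,dy\le Cn^{-1}\log^{-6}n.\tag{22}$$
Since $f_\theta\ge s/C$, it follows that $d_H(f_{\mu'},f_\theta)$ and $\mu'(\mathbb R)-1=\int e$ are both $o(n^{-1/2})$.

It remains to bound $e(0)$. For complex $|y|\le1$ we have $|\vartheta_S(y)|\le C\lambda|y|$. By (20), $q$ is analytic and $O(\lambda)$ on the disc $|y|\le1/m$. Hence $e$ is analytic and $O(1)$ there.

Let $\Pi$ be the Taylor polynomial of $e$ at zero of degree $j=\lceil2\log n\rceil$. On the interval $|y|\le1/(2m)$ we have $|e-\Pi|\le C/n$. Expansion in Legendre polynomials shows that $|\Pi(0)|$ is at most $(j+1)\sqrt m$ times the $\mathbf L_2$ norm of $\Pi$ on this interval. By (22),
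$$|e(0)|\le C\log n\,\big(\sqrt m\,n^{-1/2}\log^{-3}n+1/n\big)=o(n^{-1/2}).$$
Take $\mu_\tau=\mu'/\mu'(\mathbb R)$. □

We complete the proof of the theorem, taking $\mu_0=\mu$. For each $\tau$ we have $\mu_\tau\in V_n(\mu)$ for all large $n$. By Proposition 2, the laws of the data under $f_{\mu_\tau}$ and $f_\theta$ are at total variation distance $o(1)$. So the conclusions of Proposition 1 hold with $f_{\mu_\tau}$ in place of $f_\theta$.

We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that experiments indexed by $\tau\in\mathbb R$ have the expansion in Proposition 1, and that parameters $\kappa_n(\tau)$ satisfy $c_n(\kappa_n(\tau)-\kappa_n(0))\to\tau$. Then all estimators $\tilde\kappa_n$ satisfy
$$\sup_{\mathcal T\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal T}\mathbf E_\tau\Lambda\big(c_n(\tilde\kappa_n-\kappa_n(\tau))\big)\ge\mathbf E\Lambda(\xi).$$

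Apply this with $\kappa_n(\tau)=f_{\mu_\tau}(0)$, $c_n=(n/\ell(S))^{1/2}/\sigma(\mu)$ and the loss $\Lambda(a\,\cdot)$, where $0<a<1$. By (19), the lower limit in Theorem 2 is at least $\mathbf E\Lambda(a\xi)$. Let $a\uparrow1$. □

**The extremal problem: proof of Theorem 3.** Part (i) is Lemma 3(i) with $t=\sqrt n$.

(ii) We use the condenser potentials familiar from rational approximation of Markov functions (Gonchar (1978)). Let $E_R=E\cap[-R,R]$, where $R$ is now large and fixed, and $\pm R$ are not boundary points of $E$. Then $\omega_{E_R}\uparrow\omega_E$ as $R\to\infty$.

By Schwarz reflection, bounded pointwise convergence of harmonic functions vanishing on $\operatorname{Im}z=\pi/2$ implies convergence of their normal derivatives. In particular, $\gamma_{E_R}\to\gamma_E$.

The Green function of $\Sigma$ with a real pole $a$ is $\mathsf g(z,a)=-\log|\tanh((z-a)/2)|$, and $\partial\mathsf g(\cdot,a)=\operatorname{sech}a$. There is a finite positive measure $\nu$ on $E_R$, a multiple of the Green equilibrium measure, whose potential $\int\mathsf g(\cdot,a)\,d\nu(a)$ equals $\omega_{E_R}$ off $E_R$ and equals one on $E_R$ (Saff and Totik (1997), Section II.5). Thus
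$$\gamma_{E_R}=\frac\pi2\int\operatorname{sech}a\,d\nu(a).$$

Fix $0<\varepsilon<1$. Choose finite node sequences $A_n$ in $E_R$ whose counting measures, divided by $\log n$, converge weakly to $(1+\varepsilon)\nu/4$. The kernel $\min(\mathsf g,N)$ is continuous. By Dini's theorem, its $\nu$-potential tends to one uniformly on $E_R$ as $N\to\infty$. Hence
$$\liminf_{n\to\infty}\ \min_{E_R}\frac{-\log Q_{A_n}}{\log n}\ge\frac{1+\varepsilon}2,\qquad \frac{\ell(A_n)}{\log n}\to(1+\varepsilon)\gamma_{E_R}.$$
After joining $A_n$ with $\Gamma'$ from Lemma 3(ii), the product is at most $n^{-1/2}$ on all of $E$. So
$$\limsup_{n\to\infty}L_n(\mu)/\log n\le(1+\varepsilon)\gamma_{E_R}+Ce^{-R}.$$

Conversely, let $A_n$ be any sequences admissible in (3). The function $u_n=-2\log|Q_{A_n}|/\log n$ is nonnegative and superharmonic in $\Sigma$. It vanishes on the boundary, and $\partial u_n=2\ell(A_n)/(\pi\log n)$.

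Let $N_n=\{u\in E_R:u_n(u)<1-\varepsilon\}$. Markov's inequality gives $\mu(N_n)\le n^{-\varepsilon/2}$. By the assumption on $\mu$, the Lebesgue measure of $N_n$ tends to zero. Harmonic measure on finitely many slits is absolutely continuous with respect to length. Hence the harmonic measure $h_n(z)$ of $N_n$ in $\Sigma\setminus E_R$ tends to zero, and so does $\partial h_n$.

By the minimum principle, $u_n\ge(1-\varepsilon)(\omega_{E_R}-h_n)$. Taking normal derivatives,
$$\liminf_{n\to\infty}\ell(A_n)/\log n\ge(1-\varepsilon)\gamma_{E_R}.$$
Letting $\varepsilon\to0$ and $R\to\infty$ proves that $L_n(\mu)/\log n\to\gamma_E$.

Since $\omega_{\mathbb R}(z)=1-2|\operatorname{Im}z|/\pi$, we have $\gamma_{\mathbb R}=1$. If $E\neq\mathbb R$, then $\omega_E$ and $\omega_{\mathbb R}-\omega_E$ are both positive and harmonic in the upper half of $\Sigma$. Hopf's lemma gives $0<\gamma_E<1$.

For (6), take $E=[-a,a]$ and define, in the upper half of $\Sigma$,
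$$\Xi(z)=\int_0^z(\sinh^2a-\sinh^2w)^{-1/2}\,dw.$$
This function is bounded. Its derivative is real on $E$ and on $\operatorname{Im}z=\pi/2$, and imaginary on $\mathbb R\setminus E$. So $\omega_E$ is the even extension of $1-\operatorname{Im}\Xi(z)/\operatorname{Im}\Xi(i\pi/2)$. By Gauss's formula,
$$\operatorname{Im}\Xi(i\pi/2)=\int_0^{\pi/2}\frac{dv}{\sqrt{\sinh^2a+\sin^2v}}=\frac\pi{2\operatorname{agm}(\sinh a,\cosh a)}.$$
Since $\Xi'(-b+i\pi/2)=(\sinh^2a+\cosh^2b)^{-1/2}$, a translation gives (6).

(iii) Put $N=(\frac12\log n)^b$ and fix a small $\varepsilon>0$. The nodes $1/j$, $j\le(1+\varepsilon)N$, are admissible in (3). So $L_n(\mu)\le2\pi(1+\varepsilon)N$.

Suppose now that $\ell(A)\le2\pi(1-3\varepsilon)N$. Then at most $(1-3\varepsilon+o(1))N$ nodes lie within $2/(\varepsilon N)$ of zero. The atoms $1/j$ with $\varepsilon N\le j\le(1-\varepsilon)N$ are more numerous, and they are at least $N^{-2}$ apart. One of them, say $u$, is therefore at distance at least $N^{-2}/2$ from every node.

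For each node $a$ we then have $\mathsf g(u,a)\le C\log N\operatorname{sech}a$. Summing gives $-\log Q_A(u)\le CN\log N=o(\log n)$. Consequently
$$\int Q_A\,d\mu\ge\mu(\{u\})Q_A(u)\ge n^{-(1-\varepsilon)^{1/b}/2-o(1)}>n^{-1/2},$$
and $A$ is not admissible. □

**Proof of Corollary 1.** In the first statement, the lower bound is Theorem 2 with $\Lambda(t)=t^2$. For $\nu\in V_n(\mu)$ we have $\|f_\nu-f_\mu\|_1\le2n^{-1/2}\log n$. By (11), the same quantity bounds $|\int Q_A\,d(\nu-\mu)|$ for every $A$. Joining an admissible sequence with $\Gamma_{3\log n}$ shows that $L_n(\nu)\le L_n(\mu)+C\log\log n$. The densities are uniformly Lipschitz, so $f_\nu(0)\to f_\mu(0)$ uniformly on $V_n(\mu)$. Theorem 1(ii) gives the upper bound.

In the second statement, the upper bound follows from Theorems 1(ii) and 3(i). Given $\mu\in V$, the measure $\mu'=(1-\varepsilon)\mu+\varepsilon\mathcal N(0,1)$ lies in $V$ for small $\varepsilon$, and $V_n(\mu')\subseteq V$ for large $n$. By Theorem 3(ii), $L_n(\mu')\sim\log n$. Apply Theorem 2 at $\mu'$ and let $\varepsilon\to0$. □
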